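# Nonlinear identifiability of layered networks: Decidable for analytic germs, $\Pi^1_1$-complete for entire functions

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask which graphs guarantee the recovery of the edge functions of a static additive network when only some nodes are excited. The functions are nonlinear and vanish at zero, and identifiability is required for all the functions of a class, not only for generic ones. For layered directed acyclic graphs, we show that the nature of the answer depends on the class. For functions analytic near the operating point, an algorithm decides identifiability for any choice of excited and measured nodes. For polynomials, the problem is $\Pi^0_1$-complete. For entire functions it is $\Pi^1_1$-complete, already at depth four with all the nodes measured and the sources excited. Hence, no condition that quantifies only over finite objects characterizes identifiability in this class. Moreover, there is an unidentifiable graph on which every network of polynomials, and every network of entire functions with computable Taylor coefficients, is uniquely determined by its measurements.

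## I. Introduction

A network usually has to be identified while it remains connected, from signals injected and recorded at some of its nodes. Before designing an experiment, one would like to read from the graph whether these signals determine the dynamics of the edges.

For fully excited linear networks, this is possible. Identifiability for almost all transfer functions is characterized by vertex-disjoint paths [2], and identifiability for all of them by a polynomial-time graph simplification [3]. In the nonlinear case, Vizuete and Hendrickx [1] proved that a fully excited directed acyclic graph (DAG) is identifiable exactly when its sinks are measured. Their theorem needs no genericity: it covers all nonlinear entire functions with $f(0)=0$. Edges with memory, and cycles with separable functions, were treated in [4].

Less is known under partial excitation. For surjective edge functions, [5] settles the case of trees and gives a sufficient path condition for DAGs under a genericity assumption. This condition is not necessary [6]. Generic results for other models appear in [6], [7]. Since real networks often repeat the same function on many edges, it matters whether the guarantee of [1], valid for all functions, has a counterpart under partial excitation. It was also suggested in [1] that the class of functions could be decisive for such questions.

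We give an exact classification for the static model of [1] on layered DAGs, with nonlinear functions vanishing at zero.

1. For germs of analytic functions, identifiability is decidable (Theorem 1).
2. For polynomials, it is $\Pi^0_1$-complete (Theorem 2).
3. For entire functions, the class used in [1], it is $\Pi^1_1$-complete (Theorem 3).

The third statement is much stronger than undecidability. An undecidable property may still have a useful characterization, such as "a rank test succeeds at some order" or "no ambiguity exists in any polynomial degree". Theorem 3 excludes every statement of this kind, with any number of quantifiers over paths, degrees or orders. In contrast, the first statement shows that the obstruction comes from continuing the functions far from the operating point. It also provides a test that is sufficient for entire functions and exact for local models.

Our main tool merges many functional equations into one ambiguity at one node. It develops the argument of [1, Lemma 5], where separate inputs split an identity into several. We borrow the Pell equation from [8], [9], the use of trigonometric functions to encode integers from [10], and the two-phase simulation of a machine from [11]. The decision procedure combines classical differential elimination with real algebra, in the spirit of [12].

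## II. Problem formulation

### A. Model class

Let $G$ be a known DAG, with a set $\mathcal N^e$ of excited nodes and a set $\mathcal N^m$ of measured nodes. The outputs satisfy

$$y_i^k=\sum_{j\in\mathcal N_i}f_{i,j}(y_j^{k-1})+u_i^{k-1},\tag{1}$$

where $\mathcal N_i$ is the set of in-neighbors of $i$, and $u_i=0$ if $i\notin\mathcal N^e$. A *network* on $G$ is a choice $\{f\}$ of the edge functions. Measuring $i$ reveals $y_i^k$ as a function of the inputs.

The *depth* of $G$ is the number of edges of a longest path. The graph is *layered* if there are integers $\ell(i)$ with $\ell(i)=\ell(j)+1$ whenever $j\in\mathcal N_i$. In that case, we shift the time of node $i$ by $\ell(i)$ and write (1) as

$$y_i=\sum_{j\in\mathcal N_i}f_{i,j}(y_j)+u_i.\tag{2}$$

**Definition 1 (Classes of functions).** Each of the classes

$$\mathcal F_{Pol}\subset\mathcal F_{Z,NL}\subset\mathcal F_{An}\subset\mathcal F_{Loc}$$

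consists of the real functions that vanish at $0$, are not linear, and are respectively polynomials, entire functions, analytic functions on $\mathbb R$, or germs of analytic functions at $0$.

Below, $\mathcal F$ is any of these four classes. We write $\mathcal A(\mathcal F)$ for the ring of all functions with the same regularity, including constant and linear ones. For $\mathcal F_{Loc}$, identities are understood near the origin. Unlike [5], we do not require surjectivity.

### B. Identifiability

**Definition 2 (Identifiability).** A network in $\mathcal F$ is *ambiguous* if a different network in $\mathcal F$ on the same graph gives the same measurements. The graph $G$ is *identifiable in $\mathcal F$* if no network in $\mathcal F$ is ambiguous.

This is a property of the finite object $(G,\mathcal N^e,\mathcal N^m)$. We recall how such properties are classified [13].

A property is *arithmetical* if it can be written as an algorithmic test preceded by finitely many quantifiers over integers, or over other finite objects. It is $\Pi^0_1$ if one universal quantifier suffices. It is $\Pi^1_1$ if it has the form "for every sequence of integers (or reals), an arithmetical condition holds". The negations of $\Pi^1_1$ properties are called $\Sigma^1_1$. A property is *hard* for a class if every property of the class reduces to it by a computable map, and *complete* if it also belongs to the class. A $\Pi^1_1$-hard property is not arithmetical.

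### C. First results

**Lemma 1 (Relations).** *Let all the nodes be measured. A network in $\mathcal F$ is ambiguous if and only if, for some node $i$, there are $g_j\in\mathcal A(\mathcal F)$, vanishing at $0$ and not all zero, such that*

$$\sum_{j\in\mathcal N_i}g_j(y_j^k)=0\quad\text{for all inputs.}\tag{3}$$

*Proof.* If $\{\tilde f\}\ne\{f\}$ gives the same outputs, take $g_j=f_{i,j}-\tilde f_{i,j}$ at a node where the networks differ. Conversely, replacing $f_{i,j}$ by $f_{i,j}+\epsilon g_j$ changes no output. The new functions are nonlinear for all but finitely many $\epsilon$. ∎

We call (3) a *relation at $i$*. There is no relation if the outputs of the in-neighbors are nonconstant and depend on disjoint sets of inputs. Indeed, setting the other inputs to zero shows that each $g_j$ vanishes on an interval.

**Proposition 1 (Depth two).** *A fully measured DAG of depth at most two is identifiable in $\mathcal F$ if and only if, for every node $i$ and every nonempty set $U$ of unexcited in-neighbors of $i$, some node has exactly one out-neighbor in $U$.*

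*Proof.* Suppose that $U$ violates the condition. On the edges entering $U$, choose $f_{j,p}(t)=a_{j,p}t^2$ with nonzero coefficients such that $\sum_{j\in U}a_{j,p}=0$ for each $p$. Then $\sum_{j\in U}y_j^k=0$ is a relation.

Conversely, assume the condition. Singletons $U$ show that every source with an outgoing edge is excited. Given a relation, let $U=\{j:g_j\ne0\}$. No $j\in U$ is excited, since $u_j^{k-1}$ would enter only one term of (3). Let $p$ have exactly one out-neighbor $j$ in $U$. By the bound on the depth, $p$ is a source. Then $g_j(y_j^k)$ is the only term that depends on $u_p^{k-2}$, a contradiction. ∎

This condition is checked in polynomial time. Starting from all the unexcited in-neighbors of $i$, one repeatedly deletes a node that is the only remaining out-neighbor of some node, and tests whether the set becomes empty.

## III. Locally analytic functions

In a layered graph, each edge function acts on a single signal. We can therefore move the operating point to a regular point and replace the unknown functions by differential equations.

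**Lemma 2 (Real solvability).** *There is an algorithm that decides whether a finite system of polynomial partial differential equations and inequations, with constant rational coefficients, has a real analytic solution on some nonempty open set.*

The proof is given in Appendix A.

**Theorem 1 (Analytic germs).** *There is an algorithm that decides whether a layered DAG, with arbitrary sets $\mathcal N^e$ and $\mathcal N^m$, is identifiable in $\mathcal F_{Loc}$.*

*Proof.* We may assume that $\mathcal N^e\ne\emptyset$, since otherwise no edge is identifiable. Call a node *silent* if its output is identically zero. The graph is unidentifiable if and only if there are two networks, possibly equal, that have the same measurements and satisfy one of the following conditions:

- (a) a silent node of $\{f\}$ has an outgoing edge;
- (b) $f_{i,j}(y_j)\ne\tilde f_{i,j}(\tilde y_j)$ for some edge.

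In case (a) we can modify that edge freely, and in case (b) the networks differ. Conversely, if the networks differ and (b) fails, then $y=\tilde y$. A nonzero function $f_{i,j}-\tilde f_{i,j}$ then vanishes on the range of $y_j$, so $j$ is silent.

Fix a candidate set $O$ of silent nodes. Consider the following system in unknown functions $y_i,p_{i,j},q_{i,j}$ of the inputs:

$$\begin{aligned}
&dy_i=\textstyle\sum_{j\in\mathcal N_i}p_{i,j}\,dy_j+du_i&&\text{for all }i,\\
&dy_j=0&&\text{for }j\in O,\\
&dy_j\ne0,\quad dp_{i,j}=q_{i,j}\,dy_j,\quad q_{i,j}\ne0&&\text{for }j\notin O\text{ and edges }j\to i.
\end{aligned}\tag{4}$$

Add a second copy with tildes and a set $\tilde O$, and the equations $dy_i=d\tilde y_i$ for $i\in\mathcal N^m$. If no node of $O$ has an outgoing edge, also require $p_{i,j}dy_j\ne\tilde p_{i,j}d\tilde y_j$ for some edge. All these inequations can be written with sums of squares.

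A pair of networks satisfying (a) or (b) solves one of these finitely many systems on an open set, with $p_{i,j}=f_{i,j}'(y_j)$ and $q_{i,j}=f_{i,j}''(y_j)$.

Conversely, take a solution near a point $u^*$ where the inequations hold. For $j\notin O$, the last line of (4) shows that $p_{i,j}$ is a nonconstant analytic function of $y_j-y_j(u^*)$. Let $f_{i,j}$ be the primitive of this function that vanishes at $0$. For $j\in O$, choose any $f_{i,j}\in\mathcal F_{Loc}$. The functions $y_i(u^*+u)-y_i(u^*)$ satisfy (2), because both sides have the same differential and vanish at $u=0$. The same holds with tildes, so we obtain a pair with equal measurements that satisfies (a) or (b).

It remains to apply Lemma 2 to each system. ∎

A positive answer also certifies identifiability in the three smaller classes. We will see that no such test can be exact for them.

## IV. Graphs that encode functional equations

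### A. Additive systems

**Definition 3 (Additive system).** An *additive system* consists of a finite set $\Xi$ of variables, finitely many *forms*, and finitely many *equations*. Each form $P$ has a nonempty support in $\Xi$. Each equation is a list of forms, with repetitions allowed. An entry $j$ of a list is a *term*, and $P_j$ is its form.

A *solution in $\mathcal F$* assigns a function $P=\sum_{\xi\in\operatorname{supp}P}p_{P,\xi}(\xi)$ to each form and a function $\varphi_j$ to each term. All the $p_{P,\xi}$ and $\varphi_j$ belong to $\mathcal F$, and

$$\sum_{j\in r}\varphi_j(P_j)=0\quad\text{for every equation }r.$$

The solution is *tame* if each $\varphi_j$ is a quadratic polynomial or a sinusoid $\alpha(\cos(t+\theta)-\cos\theta)$.

In an *anchored* system, three variables $x,x_1,x_2$ are replaced by

$$x=\alpha_1(e_1)+\alpha_2(e_2),\qquad x_1=\beta_1(e_1),\qquad x_2=\beta_2(e_2).$$

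Here $e_1,e_2$ are independent variables, the functions $\alpha_i,\beta_i\in\mathcal F$ are part of the solution, and $x_1,x_2$ occur only in supports of size one.

An ambiguity requires just one relation, whereas a system requires all its equations at once. The next construction bridges this difference.

**Proposition 2 (Encoding).** *From an additive system, one can compute a layered DAG of depth three (four if the system is anchored), with all the nodes measured and exactly the sources excited, such that:*

1. *if the graph is unidentifiable in $\mathcal F$, the system has a solution in $\mathcal F$;*
2. *if the system has a tame solution in $\mathcal F$, the graph is unidentifiable in $\mathcal F$;*
3. *relations can occur only at one node, and only with polynomials of degree at most two.*

*Proof.* Let $r(j)$ be the equation of term $j$, and let $K$ be nine times the number of terms. The layers are as follows.

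- Layer 0 contains the variables of $\Xi$, a node $\zeta_r$ for each equation, a node $\eta_j$ for each term, and nodes $\tau_1,\dots,\tau_K$. In the anchored case, $x,x_1,x_2$ are fed by $\{e_1,e_2\},\{e_1\},\{e_2\}$, respectively, from an extra layer.
- Layer 1 contains a node for each form, fed by its support, and relays $\bar\zeta_r,\bar\eta_j,\bar\tau_k$, each fed by the corresponding node. It also contains nine *helpers* for each term $j$. One is fed by $\{\zeta_{r(j)},\eta_j\}$, four by $\operatorname{supp}P_j\cup\{\eta_j\}$, two by $\operatorname{supp}P_j$, and two by $\{\eta_j\}$. We number the helpers $H_1,\dots,H_K$.
- Layer 2 contains nodes $v_j$ fed by $P_j,\bar\zeta_{r(j)},\bar\eta_j$, and nodes $w_k$ fed by $H_k,\bar\tau_k,\bar\tau_{k+1}$, with $k$ taken modulo $K$.
- Layer 3 is one node, fed by all the nodes of layer 2.

We denote each output by the name of its node. Except at the last node, the in-neighbors have nonconstant outputs that depend on disjoint sets of inputs. Hence, any relation has the form

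$$\sum_jg_j(v_j)+\sum_kh_k(w_k)=0,\tag{5}$$

where

$$v_j=\varphi_j(P_j)+X_j(\zeta_{r(j)})+A_j(\eta_j),\qquad w_k=\psi_k(H_k)+B_k(\tau_k)+C_k(\tau_{k+1}).$$

Here $\varphi_j$ and $\psi_k$ are edge functions, and $X_j,A_j,B_k,C_k$ are nonconstant.

*Statements 1 and 3.* Only $w_k$ depends on both $\tau_k$ and $\tau_{k+1}$. The mixed derivative of (5) in these inputs gives $h_k(t)=c_kt$. The derivative in $\tau_k$ then gives $c_kB_k'+c_{k-1}C_{k-1}'=0$, so the $c_k$ are all zero or all nonzero. In the first case, the derivative in $\eta_j$ gives $g_j=0$ for every $j$, which is excluded.

Let $H_k$ be the helper fed by $\zeta_{r(j)}$ and $\eta_j$. The mixed derivative in these two inputs gives

$$g_j''(v_j)X_j'A_j'=-c_k\psi_k''(H_k)\,\partial_\zeta H_k\,\partial_\eta H_k .$$

The right side depends only on these two inputs, and it is not identically zero because $\psi_k$ is nonlinear. Fix them at a point where it is nonzero, and vary $P_j$. It follows that $g_j''$ is a nonzero constant $\kappa_j$, which proves statement 3.

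Now differentiate (5) in $\zeta_r$, and subtract the value obtained when the variables of the system are zero. We obtain

$$\sum_{j\in r}\kappa_jX_j'(\zeta_r)\,\varphi_j(P_j)=0.$$

Choosing $\zeta_r$ so that no $X_j'(\zeta_r)$ vanishes gives a solution of equation $r$. The forms are the same in all the equations, so statement 1 follows.

*Statement 2.* Use the tame solution for the forms, the $\varphi_j$, and the anchor if present. Let each relay square its input. Set $X_j=\zeta_{r(j)}^4$, $B_k=\tau_k^4$, $C_k=-\tau_{k+1}^4$ and $E_j=\eta_j^2$. We distinguish two cases:

- if $\varphi_j=\alpha t^2+\beta t$, let $A_j=E_j^2$ and $\chi_j=\alpha t^4/12+\beta t^3/6$;
- if $\varphi_j$ is a sinusoid, let $A_j=\cos E_j-1$ and $\chi_j=\varphi_j/2$.

In both cases, the difference

$$A_j\varphi_j(P_j)-\chi_j(P_j+E_j)-\chi_j(P_j-E_j)$$

is a function of $P_j$ plus a function of $E_j$. Moreover, the equations of the system give

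$$\sum_jv_j^2=\sum_j\Big[(X_j+A_j)^2+2A_j\varphi_j(P_j)+\varphi_j(P_j)^2\Big].$$

Let the first helper of term $j$ compute $X_j+A_j$, with $\psi_k=t^2$. Let the other eight compute $P_j+E_j$, $P_j-E_j$, $P_j$ and $E_j$, twice each. Any function $\psi$ vanishing at $0$ is a sum of two nonlinear functions, $(\psi+\mu t^2)-\mu t^2$, for a suitable $\mu$. We can therefore choose $\psi_k\in\mathcal F$ with

$$\sum_jv_j^2=\sum_k\psi_k(H_k)=\sum_kw_k .$$

This is a relation, and Lemma 1 applies. ∎

### B. Programs

Additive systems mention no specific function or coefficient. Nevertheless, they can express ordinary equations.

**Definition 4 (Program).** A *program* is a finite list of constraints on unknown functions of one variable $x$. The allowed constraints are:

- a polynomial equation with integer coefficients in the unknowns;
- a declaration that an unknown is constant, nonconstant, or affine;
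- $\operatorname{Cos}(a,c)$, meaning that $a$ is nonconstant and $c=\cos(\omega a+\theta)$.

The phase $\theta$ may depend on the constraint, while $\omega>0$ is common to the whole program. A solution is *standard* if $\omega=1$ and every unknown that is declared nonconstant, or is the first argument of $\operatorname{Cos}$, is not affine.

**Lemma 3 (Programs).** *From a program, one can compute an additive system, anchored only if some unknown is declared affine, such that:*

1. *if the system has a solution in $\mathcal F$, the program has a solution in $\mathcal A(\mathcal F)$;*
2. *if the program has a standard entire (respectively polynomial) solution, the system has a tame solution in $\mathcal F_{Z,NL}$ (respectively $\mathcal F_{Pol}$).*

The proof is given in Appendix B. We call the graph obtained from Lemma 3 and Proposition 2 the *graph of the program*.

**Remark 1 (Efficiency).** With constant unknowns, the equations $a^2=a$ and $a+b+c=1$ express one-in-three satisfiability, and their graph is built in polynomial time. Thus, the problem decided in Theorem 1 is coNP-hard at depth three.

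## V. Polynomial and entire functions

### A. Depth three

We use the theorem that the absence of integer solutions of a Diophantine equation is $\Pi^0_1$-complete [14].

**Theorem 2 (Polynomials).** *Identifiability of DAGs in $\mathcal F_{Pol}$ is $\Pi^0_1$-complete. Hardness holds for layered DAGs of depth three, with all the nodes measured and the sources excited.*

*Proof.* For each bound on the degrees, the existence of an ambiguous network is decidable by Tarski's algorithm [15]. Hence, the property is $\Pi^0_1$.

Given a Diophantine equation, impose it on constant unknowns. Declare an unknown $T$ nonconstant. For each constant unknown $\alpha$, add new unknowns $X,Y,g$ with

$$X^2-(T^2-1)Y^2=1,\qquad Y-\alpha=(T-1)g.\tag{6}$$

The maps $(X,Y)\mapsto(TX\pm(T^2-1)Y,\;TY\pm X)$ are mutually inverse and preserve the first equation. For a polynomial solution with $Y\ne0$, we have $(TY+X)(TY-X)=Y^2-1$, and one factor has degree at least $\deg T+\deg Y$. The other factor is therefore zero or has degree less than $\deg Y$. By descent, every solution is obtained from $(\pm1,0)$ by these maps.

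Modulo $T-1$, the maps are $(X,Y)\mapsto(X,Y\pm X)$. Thus (6) forces $\alpha\in\mathbb Z$, and every integer occurs with $T=x^2$. The graph of the program is consequently unidentifiable exactly when the Diophantine equation is solvable. ∎

**Proposition 3 (Depth three).** *For the same family of graphs, identifiability in $\mathcal F_{Z,NL}$ is undecidable.*

*Proof.* It suffices to encode nonzero integers, since every integer is a difference of two of them. Replace (6) by $\operatorname{Cos}(T,c)$, $\operatorname{Cos}(\alpha T,\hat c)$ and $\hat c=cg$. For a nonzero integer $\alpha$, the choice $T=x^2$, $c=\sin T$, $\hat c=\sin\alpha T$ is standard.

Conversely, by Picard's theorem, a nonconstant entire function $T$ omits at most one complex value. It therefore takes two consecutive zeros $t$ and $t+\pi/\omega$ of $\cos(\omega\,\cdot+\theta)$. The function $\hat c$ vanishes at the corresponding points, which forces $\alpha\in\mathbb Z$. ∎

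Together with Proposition 1, this shows that three is the first depth at which the fully measured problem is undecidable.

### B. Depth four

Without an anchor, a solution can be composed with a bounded function such as $\sin x$. One more layer lets us force an unknown to traverse the whole real line. A single edge function can then store an infinite computation.

A computation of a nondeterministic two-counter machine is *recurring* if it starts at the first instruction with zero counters and visits that instruction infinitely often. The existence of a recurring computation is $\Sigma^1_1$-hard [16].

**Lemma 4 (Continuous computations).** *From such a machine, one can compute a finite conjunction $\mathcal C$ of clauses. Each clause is a disjunction of strict polynomial inequalities, with integer coefficients, in*

$$t,\ \sin t,\ \cos t,\ a_i,\ b_i,\ \cos a_i,\ \cos b_i\qquad(i=1,\dots,4).$$

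*The formula $\mathcal C$ is always true for $t<6$. The machine has a recurring computation if and only if some continuous $a,b:\mathbb R\to\mathbb R^4$ satisfy $\mathcal C$ for all $t$.*

*Proof.* Let $n\in\mathbb Z^4$ list the instruction, the two counters, and an extra integer $d$. Let $I(n)$ state that the configuration is initial and $d\ge0$. Let $R(n,n')$ state that the machine makes a legal step, that $d'\ge0$, and that $d'=d-1$ unless $n$ is at the first instruction.

A recurring computation exists if and only if there is an infinite sequence with $I(n_0)$ and $R(n_k,n_{k+1})$ for all $k$. Indeed, $d$ cannot decrease forever, and in a recurring computation it can count the steps until the next visit.

Both $I$ and $R$ are built with "and" and "or" from conditions $L\ge c$. Here $c\in\mathbb Z$, and $L$ is a coordinate, its negative, or a difference of two coordinates.

Call $a$ *locked* if $\cos a_i>1/2$ for all $i$. Then $a$ is within $\pi/3$ of $2\pi\langle a\rangle$ in each coordinate, for a unique $\langle a\rangle\in\mathbb Z^4$. Choose a rational $r_c$ within $1$ of $(2c-1)\pi$. Since $\pi/3>1$, locked vectors satisfy

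$$L(\langle a\rangle,\langle b\rangle)\ge c\iff L(a,b)>r_c.$$

This substitution turns $I$ and $R$ into formulas $I^*$ and $R^*$ with strict inequalities. Let $\mathcal C$ require the following when $t\ge6$:

- $a$ is locked if $\cos t\ge0$, and $b$ is locked if $\cos t\le0$;
- $R^*(a,b)$ holds if $\sin t=1$, and $R^*(b,a)$ holds if $\sin t=-1$;
- $I^*(a)$ holds if $t=6$.

The negation of each hypothesis is a disjunction of strict inequalities, so $\mathcal C$ can be put in the required form.

Let $t_k=(2k+5)\pi/2$. The vectors $a$ and $b$ are locked alternately on $[6,t_0],[t_0,t_1],[t_1,t_2],\dots$. By continuity, the locked vector represents one integer vector on each interval. Call these vectors $n_0,n_1,n_2,\dots$. The conditions at $t=6$ and $t=t_k$ give $I(n_0)$ and $R(n_k,n_{k+1})$. Conversely, given such a sequence, set the locked vector equal to $2\pi n_k$ on its interval, and interpolate continuously elsewhere. ∎

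**Theorem 3 (Entire functions).** *Identifiability of DAGs in $\mathcal F_{Z,NL}$ is $\Pi^1_1$-complete. Hardness holds for layered DAGs of depth four, with all the nodes measured and the sources excited. The same hardness holds in $\mathcal F_{An}$.*

*Proof.* Describe two networks by their Taylor coefficients. Being entire, being nonlinear, and being different are arithmetical conditions on these coefficients. So is equality of the measurements: since the edge functions vanish at $0$, each Taylor coefficient of an output is a polynomial in finitely many of them. Hence, identifiability is $\Pi^1_1$.

For hardness, take a machine and its formula $\mathcal C$. We write a program in which every occurrence of $g$ is a new unknown:

1. $T$ is affine, $t=T^3$, $\operatorname{Cos}(t,s)$, and $s=t+t^2g$.
2. $a_i=t\hat a_i$ and $b_i=t\hat b_i$ for $i=1,\dots,4$.
3. $\operatorname{Cos}(v,c_v)$ and $c_v=1+vg$ for each $v\in\{t,a_i,b_i\}$.
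4. For each clause $\bigvee_l(p_l>0)$, with $s$ and $c_v$ in place of the trigonometric functions, and with new unknowns $\lambda_l,q_1,q_2$,

$$\sum_l\lambda_l^2p_l=1+q_1^2+q_2^2.\tag{7}$$

Suppose that the program has a solution analytic on $\mathbb R$. Since $t$ is nonconstant and $T$ is affine, $x\mapsto t$ is a homeomorphism of $\mathbb R$. All the unknowns are therefore continuous functions of $t\in\mathbb R$. The expansion $s=t+O(t^2)$ forces $\omega=1$ and $s=\sin t$. At $t=0$, each $v$ vanishes and $c_v=1$, so $c_v=\cos v$. By (7), every clause holds for every $t$. Lemma 4 gives a recurring computation.

Conversely, suppose that a recurring computation exists, and take $a,b$ from Lemma 4. By modifying them on $t<6$, we may assume that they vanish near $0$ and that no component is identically zero. Then $\hat a=a/t$ and $\hat b=b/t$ are continuous. For each clause, let $p_l^+=\max(p_l,0)$ and define continuous $\lambda_l\ge0$ by

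$$\lambda_l^2=\frac{2p_l^+}{\sum_m(p_m^+)^2}.$$

This gives $\sum_l\lambda_l^2p_l=2$.

Carleman's theorem [17] states that a continuous real function on $\mathbb R$ can be approximated by a real entire function within any positive continuous error. The conditions $\sum_l\lambda_l^2p_l>1$ define an open set in the variables $(t,\hat a,\hat b,\lambda)$. Hence, we may take $\hat a,\hat b,\lambda$ entire in $t$, keeping these conditions and keeping the components of $\hat a,\hat b$ nonzero.

Each function $Q=\sum_l\lambda_l^2p_l-1$ is now entire and positive on $\mathbb R$. By the Weierstrass theorem, some entire $W$ has exactly the zeros of $Q$ in the upper half-plane, with their multiplicities. Write $W^*(z)=\overline{W(\bar z)}$. The quotient $Q/(WW^*)$ has no zeros and is positive on $\mathbb R$, so it equals $e^{2h}$ for a real entire $h$. Writing $We^h=q_1+\mathrm iq_2$ with $q_1,q_2$ real entire gives (7).

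The remaining unknowns $g$ are entire as well. With $T=x$ and $t=x^3$, we obtain a standard solution.

Thus, in both $\mathcal F_{Z,NL}$ and $\mathcal F_{An}$, the graph of the program is unidentifiable exactly when the machine has a recurring computation. ∎

### C. Consequences

By Theorem 3, no arithmetical condition on the graph characterizes identifiability in $\mathcal F_{Z,NL}$. Searching for ambiguities among explicit functions is not enough either.

**Corollary 1 (Noncomputable ambiguities).** *There is a layered DAG of depth four, with all the nodes measured and the sources excited, that is unidentifiable in $\mathcal F_{Z,NL}$ and has the following property. No network of polynomials, and no network of entire functions with computable sequences of Taylor coefficients, is ambiguous in $\mathcal F_{Z,NL}$.*

*Proof.* Consider the graphs of Theorem 3. By statement 3 of Proposition 2, a network is ambiguous exactly when the finitely many power series $v_j,v_j^2,w_k$ are linearly dependent. This is an arithmetical condition on the Taylor coefficients, namely the vanishing of all maximal minors.

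The existence of an ambiguous network with computable coefficients is therefore arithmetical, since it quantifies over algorithms. The existence of an ambiguous polynomial network is arithmetical by Tarski's algorithm. Unidentifiability is not arithmetical on these graphs, so some unidentifiable graph has neither. ∎

**Corollary 2 (Placement of excitations).** *For fully measured DAGs, not necessarily layered, identifiability in $\mathcal F_{Z,NL}$ is $\Pi^1_1$-complete even with one excited node. Moreover, for every $\epsilon>0$, no algorithm approximates within a factor $n^{1-\epsilon}$ the least number of excited nodes that makes such a DAG on $n$ nodes identifiable.*

*Proof.* To a graph of Theorem 3, add a path $c_1\to c_2\to\cdots$ and excite only $c_1$. Feed each former source $s$ from a node $c_{m(s)}$, with the integers $m(s)-\ell(s)$ distinct. In (2), the former sources then carry nonconstant functions of distinct time samples of the input. They fill a box, so the relations at the other old nodes are unchanged, by analyticity. Each remaining node other than $c_1$ has one in-neighbor with a nonconstant output, and hence no relation. This proves the first claim.

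Now join $N$ copies of the new graph at $c_1$. If the original graph is identifiable, one excitation suffices. Otherwise, each copy needs an excited node other than $c_1$. For large $N$ we have $N>n^{1-\epsilon}$, so an approximation algorithm would distinguish the two cases. ∎

## VI. Conclusions and future work

We have classified the identifiability of static nonlinear networks on layered DAGs under partial excitation. The problem is decidable for analytic germs, $\Pi^0_1$-complete for polynomials, and $\Pi^1_1$-complete for entire functions. For entire functions, the criterion of [1] therefore has no arithmetical extension to arbitrary excitation patterns. Exact conditions must restrict the graphs, change the class, or give up the guarantee for all functions.

Our lower bounds use large, specially built graphs and do not concern generic identifiability. We have not settled the case of germs on graphs that are not layered, where one edge function acts on several delayed signals. The exact complexity for entire functions at depth three also remains to be determined.

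## Appendix

### A. Proof of Lemma 2

Replace each inequation $Q\ne0$ by $wQ=1$, with a new unknown $w$. This gives a finite set $\mathcal P$ of equations. Rank derivatives first by total order, then lexicographically, and then by the index of the unknown. This is an orderly Riquier ranking. We use three known facts.

1. The Rosenfeld–Gröbner algorithm [18] computes finitely many regular differential systems $(A_i=0,\ S_i\ne0)$. The differential ideals $I_i=[A_i]:S_i^\infty$ are proper, and their intersection is the radical differential ideal $\sqrt{[\mathcal P]}$.
2. Regard a regular system as an algebraic system in the derivatives that occur in it. Every solution of this algebraic system extends to a formal power series solution, uniquely once the remaining parametric derivatives are set to zero [18]. The series are real if the data are real. For our ranking, they converge by Riquier's theorem [19], [20].
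3. Ascending chains of radical differential ideals are finite, by the Ritt–Raudenbush theorem [21].

Compute the regular systems. If there are none, $\mathcal P$ has no solution. Otherwise, test each one for a real algebraic solution by Tarski's algorithm. If one exists, fact 2 gives a real analytic solution of $A_i=0$, $S_i\ne0$. It annihilates $I_i$, and hence $\mathcal P$.

Suppose that none exists, and let $\sigma_i$ be the product of the elements of $S_i$. The differential polynomials that vanish on an analytic solution of $\mathcal P$, defined on a connected open set, form a prime ideal. This ideal contains some $I_i$. It also contains $\sigma_i$, since otherwise evaluation at a point would give a real algebraic solution. Thus, $\mathcal P$ is solvable exactly when one of the systems $\mathcal P\cup\{\sigma_i\}$ is, and we apply the procedure to these systems.

Since $\sigma_i\notin I_i$, the radical ideal grows strictly along each branch. The branching is finite, so the procedure terminates by fact 3 and König's lemma. ∎

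### B. Proof of Lemma 3

We build the system in six steps. At each step, we show what any solution must satisfy, and how the intended values give a tame solution.

We write $[P]$ for one term with form $P$, and $\langle P\rangle$ for two such terms. Thus $[P]$ is a nonlinear function of $P$, while $\langle P\rangle$ may also be linear or zero. In a tame solution, $\langle P\rangle$ can equal any $\alpha P^2+\beta P$. For a variable $\xi$, the symbols $[\xi]$ and $\langle\xi\rangle$ use a new form with support $\{\xi\}$.

We also use that a nonconstant polynomial in a non-affine entire function is non-affine. Otherwise, the entire function would be constant or injective on $\mathbb C$, and hence affine.

*Step 1: Linear equations.* We create *registers* $S_1,\dots,S_m$. Each $S_i$ is a nonconstant function of one variable $\xi_i\in\{x,z,z'\}$ and vanishes at $0$. Introduce variables $\sigma_0,\dots,\sigma_m$, a form $L=\sum_iY_i(\sigma_i)$, and forms $P_i=p_i(\xi_i)+q_i(\sigma_i)$. For $I\subset\{1,\dots,m\}$, consider the equation

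$$\langle L\rangle+[\sigma_0]+\sum_{i\in I}\langle P_i\rangle+\sum_{i\ge1,\ i\notin I}\langle\sigma_i\rangle+\Theta=0,\tag{8}$$

where $\Theta$ is a list of terms that involve no $\sigma_i$.

The mixed derivative in $\sigma_0,\sigma_1$ shows that $\langle L\rangle=-\lambda L$. The term $[\sigma_0]$ forces $\lambda\ne0$. For $i\in I$, write $\langle P_i\rangle=h_i(P_i)$. The derivative in $\sigma_i$ gives $h_i'(P_i)q_i'=\lambda Y_i'$. Varying $\xi_i$ shows that $h_i$ is linear, so $q_i=\nu_iY_i$ for a constant $\nu_i\ne0$ that does not depend on the equation.

Define $S_i=p_i/\nu_i$. Then $h_i(P_i)=\lambda(S_i+Y_i)$, and (8) reduces to $\lambda\sum_{i\in I}S_i+\Theta=0$. After rescaling the terms of $\Theta$, we have imposed $\sum_{i\in I}S_i=\Theta$. Conversely, given nonlinear registers that satisfy this identity, take $L=\sum_i\sigma_i^4$ and $P_i=S_i+\sigma_i^4$, and let the form with support $\{\sigma_i\}$ be $\sigma_i^2$.

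Taking $\Theta$ empty gives negated copies of registers, and then all homogeneous linear equations with integer coefficients.

Next, let $S,Z$ be registers in different variables, and let $P$ be a new form supported on these variables. Impose $S\pm Z=\langle P\rangle$. The mixed derivative shows that $P$ is a nonzero multiple of $S\pm Z$. We may therefore use terms such as $[S\pm Z]$, and likewise for three registers in different variables.

*Step 2: Squares up to constants.* Fix two registers $Z,\hat Z$ in the variable $z$. For registers $S,\hat S$ in $x$, impose

$$\hat S+\hat Z=[S+Z]+[S-Z].\tag{9}$$

The mixed derivative shows that the two functions on the right have the same constant second derivative $\kappa$. It is nonzero because they are nonlinear. Hence,

$$\hat S=\kappa S^2+\beta S,\qquad\hat Z=\kappa Z^2+\beta'Z.$$

The second identity shows that $\kappa$ is the same in all the equations (9). Multiplying every register by $\kappa$, we may assume that $\kappa=1$.

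The pair $(S,\hat S)$ now equals $(b-b(0),\,b^2-b(0)^2)$ for the nonconstant function $b=S+\beta/2$. We call $b$ a *cell*. Conversely, any non-affine entire function $b$ is realized with $Z=z^2$, $\hat Z=z^4$, and both functions in (9) equal to $t^2/2+b(0)t$.

Write $\equiv$ for equality up to an additive constant. By Step 1, we can impose any equation $\sum_i(m_ib_i+n_ib_i^2)\equiv0$ on cells, with integers $m_i,n_i$. From now on, we need only check that the intended cells are non-affine.

*Step 3: Exact sums and squares.* Let $\operatorname{Add}(a,b,c)$ denote the following constraints, with a new cell $d$:

$$c\equiv a+b,\qquad d\equiv a-b,\qquad c^2+d^2\equiv2a^2+2b^2 .$$

Writing $c=a+b+\gamma$ and $d=a-b+\delta$ gives $\gamma(a+b)+\delta(a-b)\equiv0$. Thus $c=a+b$ whenever $a,b$ are linearly independent modulo constants.

To remove this restriction, introduce cells $r_1,r_2,r_4$ with $r_2\equiv r_1^2$ and $r_4\equiv r_2^2$. They are linearly independent modulo constants. Impose $c\equiv a+b$ and, for each $r\in\{r_1,r_2,r_4\}$, with new cells $e,f$,

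$$\operatorname{Add}(b,r,e),\qquad\operatorname{Add}(a,e,f),\qquad\operatorname{Add}(c,r,f).$$

One of the three cells $r$ lies outside the span of $a,b$ modulo constants. For that cell, all three additions are exact, so $c=a+b$. For the intended solution, take $r_k=(\mu x^2)^k$, choosing $\mu$ after all other values. The auxiliary cells are non-affine for all but finitely many $\mu$.

To impose $b=a^2$, use a new cell $d$, the exact sums $a+b$ and $a+d$, and

$$b\equiv a^2,\qquad2d\equiv(a+b)^2-a^2-b^2,\qquad2b^2\equiv(a+d)^2-a^2-d^2 .$$

These give $b=a^2+\gamma$, $d=a^3+\gamma a+\delta$ and $\gamma a^2-\delta a\equiv0$, so $\gamma=0$. The intended value is $d=a^3$. An exact product $c=ab$ is then expressed by $(c+c)+(a^2+b^2)=(a+b)^2$.

*Step 4: Polynomial equations.* Represent each unknown of the program as $a_i=b_i-\rho$, where $b_i$ and $\rho$ are cells. Multiply each polynomial equation by $\rho$, move the negative terms to the other side, and add $\rho$ to both sides. The result is an equivalent equation between two nonzero polynomials in $(b,\rho)$, with nonnegative integer coefficients and no constant term. Evaluate both sides by Step 3, ending in the same cell.

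Every intermediate value is again a nonzero polynomial with nonnegative coefficients and no constant term. Substitute $\rho=\lambda x^2$ and $b_i=a_i+\lambda x^2$. Each value becomes a polynomial in $\lambda$ whose leading coefficient is a positive multiple of $x^{2k}$, with $k\ge1$. Hence, all these cells are non-affine for all but finitely many $\lambda$.

To declare $a_i$ constant, impose $b_i\equiv\rho$. To declare it nonconstant, introduce a cell whose sum with $\rho$ is $b_i$. This cell equals $a_i$, and it is non-affine in a standard solution.

*Step 5: Affine unknowns.* Use an anchored system. If $S,S'$ are the first registers of $b_i,\rho$, impose

$$S-S'=\langle x_1\rangle+\langle x_2\rangle .$$

The mixed derivative in $e_1,e_2$ gives $a_i''=0$. Conversely, an affine $a_i$ is realized with $x=e_1^4+e_2^4$, $x_l=e_l^2$, and forms $x_l^2$ for $l=1,2$. In an anchored solution, the variable $x$ ranges over an interval. All the identities in $x$ therefore extend to the domain of the functions, by analyticity.

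*Step 6: Cosines.* If the program uses $\operatorname{Cos}$, fix a register $D$ in $z$ and a register $W$ in $z'$. For registers $S,C$ in $x$, consider

$$\begin{aligned}&[C+D+W]+\langle C+W\rangle+\langle D+W\rangle+\langle z'\rangle\\&\qquad+[S+Z]+[S-Z]+\langle x\rangle+\langle z\rangle=0.\end{aligned}\tag{10}$$

The mixed derivative in $x,z,z'$ shows that the first function is quadratic. Its second derivative is a nonzero constant.

On intervals where $S$ and $Z$ are coordinates, put $\gamma=dC/dS$ and $\delta=dD/dZ$. The mixed derivative of (10) in $x,z$ shows that $\gamma(S)\delta(Z)$ is a function of $S+Z$ plus a function of $S-Z$. Hence $\gamma''\delta=\gamma\delta''$, so $\gamma''/\gamma=\delta''/\delta$ is a constant $\Lambda$. This constant depends only on $Z$ and $D$. Consequently, $C=\Phi(S)$ for an entire function with $\Phi'''=\Lambda\Phi'$, first on an interval and then everywhere.

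For $\operatorname{Cos}(a,c)$, add an unknown $s$, declare $a,c,s$ nonconstant, and impose $c^2+s^2=1$. Impose (10) on the first registers of the cells $(a,c)$, and also on those of $(a,s)$. Then $c=\Phi_1(a)$ and $s=\Phi_2(a)$, where $\Phi_1,\Phi_2$ are nonconstant solutions of $\Phi'''=\Lambda\Phi'$ and $\Phi_1^2+\Phi_2^2=1$ on $\mathbb R$.

Boundedness forces $\Lambda=-\omega^2<0$. Thus, for a vector $v$ and a nonzero matrix $M$,

$$(\Phi_1,\Phi_2)^\top=v+M(\cos\omega t,\sin\omega t)^\top .$$

Since this vector has unit length for all $t$, we have $M^\top v=0$, and $M^\top M$ is a multiple of the identity. It follows that $v=0$ and $M$ is orthogonal. Therefore $c=\cos(\omega a+\theta)$, with the same $\omega$ in all the constraints.

For the intended solution, take $s=\sin(a+\theta)$, $D=\cos Z-1$ and $W=z'^2$. In each use of (10), we have $C=\varphi(S)$ for a sinusoid $\varphi(t)=\cos(t+\vartheta)-\cos\vartheta$. The identities

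$$(C+D+W)^2-(C+W)^2-(D+W)^2+W^2=2CD,$$

$$2CD=\varphi(S+Z)+\varphi(S-Z)-2C-2D\cos\vartheta$$

give a tame solution of (10).

If the program has a polynomial solution, it contains no $\operatorname{Cos}$ constraint. Step 6 is then absent, and all the functions chosen above are polynomials. ∎
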